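\documentclass[draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithmic,algorithm}

\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\mia}{\mu_{intra}}
\newcommand{\mie}{\mu_{inter}}
\newcommand{\ub}{\bar{\mathbf{u}}}
\newcommand{\uh}{\hat{\mathbf{u}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}

\title{An optimal recovery condition for block constrained sparse coding
with arbitrarily coherent subdictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitting additive models with shared transfer functions requires decomposing a signal into $p$ atoms, one from each of $p$ subdictionaries. Fawzi, Sinn and Frossard showed that their greedy algorithm, BC-OMP, finds this decomposition when $\mia+2(p-1)\mie<1$, where $\mia$ and $\mie$ are the coherences within and across subdictionaries. This condition becomes very restrictive when a subdictionary contains similar atoms. We replace it with the strictly weaker condition $\theta<1$, where $\theta$ is the largest eigenvalue of an easily computed matrix of secant coherences. The new condition puts no restriction on $\mia$. Under it, a semidefinite relaxation followed by one greedy sweep recovers every decomposition exactly. For an arbitrary signal, the same algorithm attains the optimal squared error up to a factor $1/(1-\theta)$, with or without non-negativity constraints. The threshold is optimal: uniqueness can fail at $\theta=1$, and the problem is NP-hard for $\theta\le1+\epsilon$. Under the Unique Games Conjecture, the factor is optimal for every $\theta\in(0,1)$. We also sharpen the guarantee of BC-OMP itself, and show that its dependence on $\mia$ cannot be removed.
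\end{abstract}
\begin{IEEEkeywords}
Sparse representations, coherent dictionaries, additive models, semidefinite programming, hardness of approximation.
\end{IEEEkeywords}

\section{Introduction}

Many signals are sums of a few effects, each of which is drawn from its own list of candidates. In the multi-task additive model of Fawzi, Sinn and Frossard \cite{fawzi}, every covariate has a list of candidate transfer functions, and a task selects and scales one function from each list. Fitting a task is then a sparse coding problem with \textit{one active atom per subdictionary}. The authors of \cite{fawzi} solve it with Block Constrained Orthogonal Matching Pursuit (BC-OMP). They prove a recovery condition that refines the classical one \cite{tropp} by separating the coherence within subdictionaries from the coherence across them.

Candidates for the same effect tend to be alike, and this exposes a limitation. The correlation that the condition of \cite{fawzi} tolerates across subdictionaries is proportional to $1-\mia$, so that a single pair of nearly identical candidates can void the guarantee. Moreover, the guarantee covers only exactly representable signals, and it concerns a simplified problem in which the non-negativity of the weights has been dropped.

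We remove these three restrictions. We measure the interaction of two subdictionaries by the angles between their \textit{secants}, that is, the combinations of two atoms, and we summarize these angles in one number $\theta$. Our main result is that, whenever $\theta<1$, an efficient algorithm approximates \textit{every} signal with a squared error of at most $1/(1-\theta)$ times the optimum. Exact recovery is the case where the optimum is zero. The condition of \cite{fawzi} implies $\theta<1$, whereas $\theta$ can be arbitrarily small when that condition fails. We complement this result with matching lower bounds for the threshold and for the factor.

Our approach builds on several earlier ideas. Incoherence of secants was introduced by Hegde and Baraniuk \cite{hegde} for sums of two components. Our relaxation imposes pairwise consistency, as in the Sherali--Adams hierarchy \cite{sherali} and the local polytope of graphical models \cite{wainwright}. Semidefinite relaxations of sparse least squares appear in \cite{civrilsdp,han}. The form of our condition is that of walk-summability in Gaussian models \cite{malioutov}. Finally, the analysis of independent rounding through eigenvalues goes back to \cite{guruswami,barak}. The key observation here is that two independent samples from a local distribution differ by a secant. Secant coherence therefore controls all the covariances in the relaxation, even when the Gram matrix of the dictionary is highly singular.

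Sec.~\ref{sec:prelim} fixes notation and reviews the problem, and Sec.~\ref{sec:algo} describes the algorithm. Sec.~\ref{sec:recovery} states the recovery conditions and their optimality, and Sec.~\ref{sec:examples} gives examples that separate them from earlier results. We conclude in Sec.~\ref{sec:conclusion}. The theorems are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Vectors and matrices are written in boldface, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. For a symmetric matrix $\mbf{A}$, we write $\mbf{A}\succeq0$ if it is positive semidefinite, and $\lambda_{\max}(\mbf{A})$ for its largest eigenvalue. On symmetric matrices with non-negative entries, $\lambda_{\max}$ equals the spectral norm, is non-decreasing in each entry, and has a non-negative eigenvector.

\subsection{Block constrained sparse coding review}

Let $p\ge2$, and let $\mbf{D}=[\mbf{D}_1|\dots|\mbf{D}_p]$ be a dictionary. The subdictionary $\mbf{D}_j$ consists of nonzero atoms $\mbf{d}_{j,l}\in\mathbb{R}^n$, $l\in[L_j]$, and $K=\sum_jL_j$ is the total number of atoms. Set
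\[
\mathcal{C}_j\triangleq\{\gamma\,\mbf{d}_{j,l}:\ \gamma\in\Gamma,\ l\in[L_j]\},
\]
where $\Gamma=\mathbb{R}$ in the \textit{signed} model and $\Gamma=[0,\infty)$ in the \textit{non-negative} model. A tuple $(\mbf{u}_1,\dots,\mbf{u}_p)$ is \textit{admissible} if $\mbf{u}_j\in\mathcal{C}_j$ for all $j$. The weights update of \cite{fawzi} is the problem
\begin{equation}\label{eq:opt}
\OPT(\mbf{y})\triangleq\min_{\mbf{u}_j\in\mathcal{C}_j}\Big\|\mbf{y}-\sum_{j=1}^p\mbf{u}_j\Big\|^2 .
\end{equation}
A \textit{decomposition} of $\mbf{y}$ is an admissible tuple with sum $\mbf{y}$. A nonzero component $\mbf{u}_j$ determines its atom and its coefficient, unless $\mbf{D}_j$ contains parallel atoms.

BC-OMP treats the signed model in $p$ steps. Each step picks, among the subdictionaries not yet used, the normalized atom with the largest absolute correlation with the residual. The new residual is the component of $\mbf{y}$ orthogonal to all the atoms picked so far.

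\section{Weights update algorithm}\label{sec:algo}

\subsection{Pairwise relaxation}

Imagine that the atoms and their coefficients are random. For $j<k$, $l\in[L_j]$ and $m\in[L_k]$, we introduce a symmetric $3\times3$ matrix $\mbf{X}^{jk}_{lm}$, with rows and columns indexed by $0,1,2$. It stands for the second moments of $(1,\gamma_j,\gamma_k)$ on the event that $\mbf{d}_{j,l}$ and $\mbf{d}_{k,m}$ are selected. We also introduce scalars $a_{jl},b_{jl},c_{jl}$. Writing $\mbf{X}[I]$ for a principal submatrix, we impose, for all indices,
\begin{equation}\label{eq:constraints}
\begin{gathered}
\mbf{X}^{jk}_{lm}\succeq0,\qquad \sum_l a_{jl}=1,\\
\sum_m\mbf{X}^{jk}_{lm}[\{0,1\}]=\begin{bmatrix}a_{jl}&b_{jl}\\b_{jl}&c_{jl}\end{bmatrix},\qquad
\sum_l\mbf{X}^{jk}_{lm}[\{0,2\}]=\begin{bmatrix}a_{km}&b_{km}\\b_{km}&c_{km}\end{bmatrix}.
\end{gathered}
\end{equation}
In the non-negative model we add $b_{jl}\ge0$. A collection $\mbf{X}$ of variables satisfying these constraints is called \textit{feasible}. Define
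\[
\ub_j\triangleq\sum_l b_{jl}\mbf{d}_{j,l},\qquad
Q_j\triangleq\sum_l c_{jl}\|\mbf{d}_{j,l}\|^2,\qquad
G_{jk}\triangleq\sum_{l,m}(\mbf{X}^{jk}_{lm})_{12}\ip{\mbf{d}_{j,l}}{\mbf{d}_{k,m}} .
\]
The relaxation minimizes the affine function
\begin{equation}\label{eq:F}
F(\mbf{X})\triangleq\|\mbf{y}\|^2-2\sum_j\ip{\mbf{y}}{\ub_j}+\sum_jQ_j+2\sum_{j<k}G_{jk}.
\end{equation}
An admissible tuple $\mbf{u}_j=\gamma_j\mbf{d}_{j,l_j}$ gives a feasible point: take $\mbf{X}^{jk}_{l_jl_k}=(1,\gamma_j,\gamma_k)^T(1,\gamma_j,\gamma_k)$, and set the other matrices to zero. At this point $F=\|\mbf{y}-\sum_j\mbf{u}_j\|^2$. Hence
\begin{equation}\label{eq:relax}
\inf F\le\OPT(\mbf{y}).
\end{equation}

\subsection{Complete algorithm}

The means $\ub_j$ need not be admissible. We replace them one at a time by the best scaled atom, and finish with a least squares fit. We call the resulting method Block Constrained Pairwise Relaxation (BC-PR).

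\begin{algorithm}[ht]
\caption{BC-PR}\label{alg:bcpr}
\begin{algorithmic}
\REQUIRE Subdictionaries $\mbf{D}_1,\dots,\mbf{D}_p$, signal $\mbf{y}$.
\ENSURE Admissible tuple $(\uh_1,\dots,\uh_p)$.
\STATE \textbf{Relaxation step:} Minimize $F$ over feasible $\mbf{X}$. Set $\mbf{r}_0\leftarrow\mbf{y}-\sum_j\ub_j$.
\FOR{$j=1,\dots,p$}
\STATE \textbf{Rounding step:} Let $\uh_j$ be a point of $\mathcal{C}_j$ nearest to $\mbf{r}_{j-1}+\ub_j$. Set $\mbf{r}_j\leftarrow\mbf{r}_{j-1}+\ub_j-\uh_j$.
\ENDFOR
\STATE \textbf{Refitting step:} Compute the least squares fit of $\mbf{y}$ on the $p$ selected atoms. If its coefficients lie in $\Gamma$, use them in place of the current ones.
\end{algorithmic}
\end{algorithm}

The relaxation is a semidefinite program with $O(K^2)$ blocks of size three, and the rounding costs $O(nK)$ operations. BC-PR is thus more expensive than BC-OMP, but it avoids enumerating the $\prod_jL_j$ possible supports.

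\section{Recovery conditions}\label{sec:recovery}

\subsection{Recovery condition for BC-PR}

After normalizing the atoms, let $\mia$ be the largest absolute inner product between distinct atoms of one subdictionary, and $\mie$ the largest between atoms of different subdictionaries. The result we improve is the following.

\begin{theorem}[{\cite[Theorem 2]{fawzi}}]\label{th:old}
Let $\mbf{y}=\sum_j\gamma_j\mbf{d}_{j,l_j}$ with all $\gamma_j\ne0$. BC-OMP finds these atoms and coefficients provided that
\begin{equation}\label{eq:old}
\mia+2(p-1)\mie<1 .
\end{equation}
\end{theorem}

To tell two similar atoms apart, one must look at the signal along their difference. What matters is whether the other subdictionaries interfere with this \textit{direction}. Condition \eqref{eq:old} has no information about it, and must allow for the worst case. The following quantities retain this information.

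\begin{definition}\label{def:theta}
Let $\mathcal{S}_j\triangleq\{\alpha\mbf{d}_{j,l}+\beta\mbf{d}_{j,l'}:\alpha,\beta\in\mathbb{R},\ l,l'\in[L_j]\}$ be the set of secants of $\mbf{D}_j$. Put $\rho_{jj}=0$ and, for $j\ne k$,
\[
\rho_{jk}\triangleq\max\big\{|\ip{\mbf{v}}{\mbf{w}}|:\ \mbf{v}\in\mathcal{S}_j,\ \mbf{w}\in\mathcal{S}_k,\ \|\mbf{v}\|=\|\mbf{w}\|=1\big\}.
\]
We set $\mbf{R}\triangleq(\rho_{jk})$, $\rho\triangleq\max_{j,k}\rho_{jk}$ and $\theta\triangleq\lambda_{\max}(\mbf{R})$.
\end{definition}

The number $\rho_{jk}$ is the incoherence of \cite{hegde}, applied to two unions of lines. The matrix $\mbf{R}$ is obtained from $O(K^4)$ principal angles between subspaces of dimension at most two, so $\theta$ can be evaluated efficiently. Our main result is the following.

\begin{theorem}[Recovery condition]\label{th:main}
Assume that $\theta<1$. Then the following hold, in both the signed and the non-negative model.
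\begin{enumerate}
\item[(a)] For every $\mbf{y}\in\mathbb{R}^n$, the relaxation has a minimizer, and the output of BC-PR satisfies
\begin{equation}\label{eq:main}
\Big\|\mbf{y}-\sum_j\uh_j\Big\|^2\le\frac{\OPT(\mbf{y})}{1-\theta}.
\end{equation}
\item[(b)] If $\mbf{y}$ has a decomposition, then it is unique and BC-PR returns it.
\item[(c)] Let $\mbf{D}$ and $\mbf{y}$ be rational, and let an integer $q\ge1$ with $\theta\le1-2^{-q}$ be given. With the relaxation solved to finite precision, BC-PR runs in time polynomial in $q$ and the bit length of the input. Then \eqref{eq:main} holds with an additional factor $1+2^{-q}$, and the recovery in (b) is still exact.
\end{enumerate}
\end{theorem}

The hypothesis is weaker than \eqref{eq:old}. Indeed, for distinct unit atoms of one subdictionary,
\[
\|\alpha\mbf{d}_{j,l}+\beta\mbf{d}_{j,l'}\|^2\ge(1-\mia)(\alpha^2+\beta^2)\ge\tfrac12(1-\mia)(|\alpha|+|\beta|)^2 .
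\]
The inner product of two secants from different subdictionaries is at most $\mie$ times the product of the $\ell_1$ norms of their coefficients. For $\mia<1$, it follows that
\begin{equation}\label{eq:compare}
\theta\le(p-1)\rho\le\frac{2(p-1)\mie}{1-\mia}.
\end{equation}
Condition \eqref{eq:old} says precisely that the last term is smaller than one. The gap in \eqref{eq:compare} can be arbitrarily large (Sec.~\ref{sec:examples}).

The conclusion is also stronger, since \eqref{eq:main} needs no assumption on the signal. For instance, the values $p=3$, $\mia=0.87$ and $\mie=0.01$, reported in \cite{fawzi} for smart meter data, give a factor of at most $13/9$ for every task. The recovery is stable as well. If $\mbf{y}=\sum_j\mbf{u}_j+\boldsymbol\eta$ with $(\mbf{u}_j)$ admissible, then \eqref{eq:main} gives $\|\sum_j(\uh_j-\mbf{u}_j)\|\le2\|\boldsymbol\eta\|/\sqrt{1-\theta}$. By inequality \eqref{eq:lower} of the Appendix,
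\[
\Big(\sum_j\|\uh_j-\mbf{u}_j\|^2\Big)^{1/2}\le\frac{2\|\boldsymbol\eta\|}{1-\theta}.
\]

\subsection{Optimality}

A \textit{unique game} consists of a loopless multigraph, a label set $[L]$, and a permutation $\pi_e$ of $[L]$ for each oriented edge $e=(j,k)$. A labeling $(l_j)$ satisfies $e$ if $l_k=\pi_e(l_j)$. The value of the game is the largest fraction of edges satisfied by a labeling. The Unique Games Conjecture \cite{khot} states that, for every $\delta\in(0,1/2)$, there is an $L$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$. A proof has been announced in the preprint \cite{ugt}. We keep the statement as an explicit hypothesis, which is used only in part (c) below.

\begin{theorem}[Optimality]\label{th:opt}
The following hold in both models.
\begin{enumerate}
\item[(a)] Let $\mbf{R}_0$ be any symmetric matrix with non-negative entries, zero diagonal and $\lambda_{\max}(\mbf{R}_0)\ge1$. There is a dictionary with $\mbf{R}\le\mbf{R}_0$ entrywise in which some signal has two decompositions.
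\item[(b)] For every fixed $\epsilon>0$, it is NP-hard to decide whether $\mbf{y}$ has a decomposition, even if $\theta\le1+\epsilon$ and all $L_j=2$.
\item[(c)] Assume the Unique Games Conjecture. Fix $\theta_0\in(0,1)$ and $1\le C<1/(1-\theta_0)$. It is NP-hard to find an admissible tuple with squared error at most $C\cdot\OPT(\mbf{y})$, even if $\theta\le\theta_0$.
\end{enumerate}
\end{theorem}

An entrywise bound $\mbf{R}\le\mbf{R}_0$ therefore guarantees efficient recovery exactly when it guarantees uniqueness. The proof of (a) also gives ambiguous dictionaries with $\mia+2(p-1)\mie=1$, for every $\mia\in[0,1)$. A parameter other than $\mia$ and $\mie$ is thus needed to go beyond Theorem~\ref{th:old}.

\subsection{Recovery condition for BC-OMP}

Secant coherence also improves the guarantee of the original algorithm, and shows where that algorithm stops working.

\begin{theorem}\label{th:omp}
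Let $\mia<1$ and $\kappa\triangleq\sqrt{(1+\mia)/(1-\mia)}$.
\begin{enumerate}
\item[(a)] The conclusion of Theorem~\ref{th:old} holds whenever
\begin{equation}\label{eq:omp}
(p-1)\big(\mie+\min\{\kappa\rho,\ \kappa^2\mie\}\big)<1 .
\end{equation}
\item[(b)] For all values $\mia\in(0,1)$ and $\rho<1/(p-1)$ with $(p-2)\rho+(p-1)\kappa\rho>1$, there is a dictionary with these parameters for which that conclusion is false.
\end{enumerate}
\end{theorem}

Keeping only the second term of the minimum in \eqref{eq:omp} gives exactly \eqref{eq:old}. Since $\mie\le\rho$, the first term shows that $(p-1)\rho<1/(1+\kappa)$ is also sufficient. By (b), the threshold of BC-OMP for $(p-1)\rho$ is then asymptotic to $\sqrt{(1-\mia)/2}$ as $\mia\to1$. For BC-PR, $(p-1)\rho<1$ suffices for every $\mia$.

\subsection{Related recovery results}

The closest earlier guarantees that do not involve $\mia$ concern iterative projections. For $p=2$, where $\theta=\rho_{12}$, Hegde and Baraniuk \cite{hegde} prove uniqueness for $\theta<1$ and recovery for $\theta<1/11$. Blumensath \cite{blumensath} proves recovery on a union of subspaces when the ratio of the squared bi-Lipschitz constants is below $3/2$. For the map $(\mbf{u}_j)\mapsto\sum_j\mbf{u}_j$ these constants can be taken to be $1\pm\theta$, which gives $\theta<1/5$. The usual nearest point argument extends this to $\theta<1/2$, and no further (Sec.~\ref{sec:fixed}). These works treat more general signal sets than ours. For the model of \cite{fawzi}, Theorem~\ref{th:main} closes the gap between uniqueness and efficient recovery.

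Conditions for block sparse and hierarchically sparse signals \cite{eldar,sprechmann,roth,lu} involve a within-block coherence or a restricted isometry constant. For unit atoms, such a constant is at least $\mia$ once it covers two atoms of one subdictionary. Restricted isometry results allow larger $p$ for random dictionaries, but they do not cover nearly identical atoms. Conditions on the angles between the entire spans of the subdictionaries \cite{elhamifar} do allow such atoms, but require the spans to intersect trivially. Finally, for quadratic programs with one label per variable, \cite{guruswami} obtains the factor $(1+\epsilon)/\min\{1,\lambda_r\}$ in time exponential in $r$. Here $\lambda_r$ is the $r$th smallest eigenvalue of the normalized quadratic form, which for a Gram matrix vanishes for all $r\le K-n$.

\section{Examples}\label{sec:examples}

\subsection{Coherent subdictionaries that span the whole space}

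Let $n$ be a power of four. Then $\mathbb{R}^n$ contains $n/2+1$ orthonormal bases such that vectors from different bases have inner products $\pm n^{-1/2}$ \cite{calderbank}. We may take the first to be the canonical basis $(\mbf{e}_i)$. Let $\mbf{D}_2,\dots,\mbf{D}_p$ be other bases from this family. For a small angle $\phi>0$, let $\mbf{D}_1$ consist of $\mbf{e}_1$ and the vectors $\cos\phi\,\mbf{e}_1\pm\sin\phi\,\mbf{e}_i$, $2\le i\le n$.

A secant of $\mbf{D}_1$ involves at most three canonical vectors, and any other secant involves at most two vectors of its basis. Hence $\theta\le(p-1)\sqrt{6/n}$ for every $\phi$, and Theorem~\ref{th:main} applies whenever $p-1<\sqrt{n/6}$. In contrast, $\mia\ge\cos\phi$ and $\mie\ge n^{-1/2}$, so \eqref{eq:old} fails for small $\phi$, even with $p=2$. Each subdictionary spans $\mathbb{R}^n$, so conditions on the spans fail too.

Basis Pursuit does not recover $\mbf{e}_1+\sum_{j\ge2}\mbf{d}_{j,1}$ either. If this representation minimized the $\ell_1$ norm, duality would give a vector $\mbf{z}$ with $z_1=\ip{\mbf{z}}{\mbf{d}_{2,1}}=1$ and $|\ip{\mbf{z}}{\mbf{d}}|\le1$ for all atoms $\mbf{d}$. The atoms of $\mbf{D}_1$ force $|z_i|\le\tan(\phi/2)$ for $i\ge2$. Then $\ip{\mbf{z}}{\mbf{d}_{2,1}}\le(1+n\tan(\phi/2))/\sqrt n<1$ for small $\phi$, a contradiction.

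\subsection{Wrong fixed points of iterative projections}\label{sec:fixed}

Consider the iteration that replaces each $\mbf{u}_j$ by a point of $\mathcal{C}_j$ nearest to $\mbf{y}-\sum_{k\ne j}\mbf{u}_k$. Suppose that $\mbf{y}$ has a decomposition, and let $\mbf{v}_j$ and $\mbf{v}_j^+$ be the errors of the components before and after a step. The nearest point property gives $\|\mbf{v}_j^+\|^2\le2|\ip{\mbf{v}_j^+}{\sum_{k\ne j}\mbf{v}_k}|$. Thus $\|\mbf{v}_j^+\|\le2\sum_k\rho_{jk}\|\mbf{v}_k\|$, and the errors contract if $\theta<1/2$.

For every $\theta\in(1/2,1)$, there can be a wrong fixed point. Let $\mbf{f}_1,\mbf{f}_2$ be orthonormal and orthogonal to $\mbf{g}_1,\mbf{g}_2$, where $\|\mbf{g}_j\|=t$ and $\ip{\mbf{g}_1}{\mbf{g}_2}=-\theta t^2$. Take the atoms $\mbf{d}_{j,\pm}=\mbf{f}_j\pm\mbf{g}_j$, so that $\rho_{12}=\theta$, and let $\mbf{y}=\mbf{d}_{1,+}+\mbf{d}_{2,+}$. Put
\[
\mbf{u}_j=c\,\mbf{d}_{j,-},\qquad c=\frac{1-t^2(1-\theta)}{1+t^2(1-\theta)}.
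\]
Then $\ip{\mbf{y}-\mbf{u}_2}{\mbf{d}_{1,\pm}}=1\pm t^2(1-(1+c)\theta)$. For small $t$ we have $(1+c)\theta>1$, so the atom $\mbf{d}_{1,-}$ is selected again, with coefficient $c$. By symmetry, $(\mbf{u}_1,\mbf{u}_2)$ is a fixed point in which both atoms are wrong.

\section{Conclusion}\label{sec:conclusion}

Similarity between the atoms of a subdictionary is no obstacle to efficient block constrained sparse coding. The single condition $\theta<1$ gives exact recovery, as well as the approximation factor $1/(1-\theta)$ for arbitrary signals, and it accommodates non-negative weights. The threshold is optimal, and so is the factor under the Unique Games Conjecture. Our results concern the weights update for a fixed dictionary, and we have not evaluated BC-PR numerically. It remains open whether the same guarantees can be achieved at a cost comparable to that of BC-OMP.

\appendix

\subsection{Proof of Theorem \ref{th:main}}

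We use the feasible point $\mbf{X}^\circ$ given by
\[
(\mbf{X}^\circ)^{jk}_{lm}=\frac1{L_jL_k}\begin{bmatrix}1&1&1\\1&2&1\\1&1&2\end{bmatrix},\qquad a_{jl}=b_{jl}=\frac1{L_j},\qquad c_{jl}=\frac2{L_j}.
\]
The displayed integer matrix has eigenvalues $1$ and $2\pm\sqrt3$, all larger than $1/4$. For a feasible $\mbf{X}$, define $V_j\triangleq Q_j-\|\ub_j\|^2$. The first lemma shows that the relaxation pays at least a fraction $1-\theta$ of the total variance $\sum_jV_j$. The second shows that rounding costs at most this variance.

\begin{lemma}\label{lem:var}
For every feasible $\mbf{X}$ we have $V_j\ge0$ and, for $j<k$,
\begin{equation}\label{eq:cov}
|G_{jk}|\le\rho_{jk}\sqrt{Q_jQ_k},\qquad |G_{jk}-\ip{\ub_j}{\ub_k}|\le\rho_{jk}\sqrt{V_jV_k}.
\end{equation}
Consequently,
\begin{equation}\label{eq:key}
F(\mbf{X})\ge\Big\|\mbf{y}-\sum_j\ub_j\Big\|^2+(1-\theta)\sum_jV_j .
\end{equation}
\end{lemma}

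\begin{proof}
By considering $(1-t)\mbf{X}+t\mbf{X}^\circ$ and letting $t\to0$, we may assume that all the entries $(\mbf{X}^{jk}_{lm})_{00}$ are positive. Fix $j<k$. By \eqref{eq:constraints}, these entries form a probability distribution on pairs $(l,m)$. Draw $(l,m)$ from it. Given $(l,m)$, draw a Gaussian pair $(\xi,\zeta)$, possibly degenerate, such that $(1,\xi,\zeta)$ has second moment matrix $\mbf{X}^{jk}_{lm}/(\mbf{X}^{jk}_{lm})_{00}$. This is possible because the required covariance is a Schur complement of that matrix, and is therefore positive semidefinite.

Set $\mbf{U}=\xi\mbf{d}_{j,l}$ and $\mbf{W}=\zeta\mbf{d}_{k,m}$. The constraints \eqref{eq:constraints} give
\[
\E\mbf{U}=\ub_j,\quad\E\mbf{W}=\ub_k,\quad\E\|\mbf{U}\|^2=Q_j,\quad\E\|\mbf{W}\|^2=Q_k,\quad\E\ip{\mbf{U}}{\mbf{W}}=G_{jk}.
\]
In particular $V_j,V_k\ge0$. As $\mbf{U}\in\mathcal{S}_j$ and $\mbf{W}\in\mathcal{S}_k$, the first inequality in \eqref{eq:cov} follows from Definition~\ref{def:theta} and the Cauchy--Schwarz inequality.

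Now let $(\mbf{U}',\mbf{W}')$ be an independent copy of $(\mbf{U},\mbf{W})$. For every outcome, $\mbf{U}-\mbf{U}'\in\mathcal{S}_j$ and $\mbf{W}-\mbf{W}'\in\mathcal{S}_k$. Therefore
\begin{align*}
2|G_{jk}-\ip{\ub_j}{\ub_k}|&=|\E\ip{\mbf{U}-\mbf{U}'}{\mbf{W}-\mbf{W}'}|\\
&\le\rho_{jk}\,\E\big[\|\mbf{U}-\mbf{U}'\|\,\|\mbf{W}-\mbf{W}'\|\big]\le\rho_{jk}\sqrt{2V_j}\sqrt{2V_k},
\end{align*}
which is the second inequality. The random variables depend on the pair $(j,k)$, but $\ub_j$ and $V_j$ depend only on $j$. We may thus sum over the pairs. With $\mbf{s}=(\sqrt{V_1},\dots,\sqrt{V_p})^T$, we obtain
\[
F(\mbf{X})-\Big\|\mbf{y}-\sum_j\ub_j\Big\|^2=\sum_jV_j+2\sum_{j<k}\big(G_{jk}-\ip{\ub_j}{\ub_k}\big)\ge\mbf{s}^T(\mbf{I}-\mbf{R})\mbf{s}\ge(1-\theta)\sum_jV_j .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:round}
Let $\theta<1$. Started from any feasible $\mbf{X}$, the rounding steps give
\[
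\|\mbf{r}_p\|^2\le\|\mbf{r}_0\|^2+\sum_jV_j\le\frac{F(\mbf{X})}{1-\theta}.
\]
\end{lemma}

\begin{proof}
The $2\times2$ matrices in \eqref{eq:constraints} are positive semidefinite. Hence $a_{jl},c_{jl}\ge0$ and $b_{jl}^2\le a_{jl}c_{jl}$, and in particular $b_{jl}=0$ if $a_{jl}=0$. Let $\mbf{T}_j$ take the value $(b_{jl}/a_{jl})\mbf{d}_{j,l}$ with probability $a_{jl}$, for those $l$ with $a_{jl}>0$. In both models, $\mbf{T}_j\in\mathcal{C}_j$. Moreover, $\E\mbf{T}_j=\ub_j$ and $\E\|\mbf{T}_j\|^2\le Q_j$. Since $\uh_j$ is a nearest point,
\[
\|\mbf{r}_j\|^2\le\E\|\mbf{r}_{j-1}+\ub_j-\mbf{T}_j\|^2=\|\mbf{r}_{j-1}\|^2+\E\|\mbf{T}_j-\ub_j\|^2\le\|\mbf{r}_{j-1}\|^2+V_j .
\]
Summing over $j$ gives the first inequality. The second follows from \eqref{eq:key} and $0\le\theta<1$.
\end{proof}

\textit{Part (a).} By \eqref{eq:cov} and $\|\ub_j\|^2\le Q_j$,
\[
F(\mbf{X})\ge(1-\theta)\sum_jQ_j-2\|\mbf{y}\|\sum_j\sqrt{Q_j}.
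\]
On a sublevel set of $F$, the $Q_j$ are therefore bounded. So are the $c_{jl}$, and hence the traces of all the matrices $\mbf{X}^{jk}_{lm}$. The sublevel sets are thus compact, and a minimizer exists. After rounding, $\mbf{r}_p=\mbf{y}-\sum_j\uh_j$, and refitting cannot increase the error. Lemma~\ref{lem:round} and \eqref{eq:relax} now give \eqref{eq:main}.

\textit{Part (b).} For any $\mbf{v}_j\in\mathcal{S}_j$,
\begin{equation}\label{eq:lower}
\Big\|\sum_j\mbf{v}_j\Big\|^2\ge\sum_j\|\mbf{v}_j\|^2-\sum_{j\ne k}\rho_{jk}\|\mbf{v}_j\|\|\mbf{v}_k\|\ge(1-\theta)\sum_j\|\mbf{v}_j\|^2 .
\end{equation}
Applied to the difference of two decompositions, this proves uniqueness. If $\OPT(\mbf{y})=0$, the output is a decomposition by (a), so it is the unique one.

\textit{Part (c).} We use the following theorem of Gr\"otschel, Lov\'asz and Schrijver, as stated in \cite[Theorem 1.1]{deklerk}. Consider a semidefinite program in standard form with rational data. Suppose that we know a rational feasible point and rational radii $r_1,r_2>0$ with this property: within the affine space defined by the equality constraints, the feasible set contains the Frobenius ball of radius $r_1$ around the point, and is contained in the ball of radius $r_2$. Then a rational feasible point with value within $\delta$ of the optimum can be found in time polynomial in the size of the data, $\log(r_2/r_1)$ and $\log(1/\delta)$.

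By Cramer's rule, we can compute an integer $H\ge3$ of polynomial bit length such that the following holds for every linearly independent set of atoms, including the empty set. The least squares coefficients of $\mbf{y}$ have squares at most $H$, and the squared residual is either $0$ or at least $1/H$. By \eqref{eq:lower}, atoms from distinct subdictionaries are linearly independent. A non-negative least squares fit on such atoms is the ordinary fit on its own support, so it obeys the same bounds. In particular, the bounds apply to a minimizer of \eqref{eq:opt} in either model.

Add the constraints $\sum_lc_{jl}\le H$ to the relaxation. Then \eqref{eq:relax} still holds. Put the program in standard form, with a block diagonal variable made of the matrices $\mbf{X}^{jk}_{lm}$ and the slacks of the linear inequalities. At $\mbf{X}^\circ$, this variable has smallest eigenvalue at least $1/(4K^2)$. At every feasible point, its trace is at most $5K^2H$. We may therefore take $r_1=1/(4K^2)$ and $r_2=10K^2H$. With $\delta=2^{-q}/(2H)$, we obtain in polynomial time a rational feasible $\mbf{X}$ with $F(\mbf{X})\le\OPT(\mbf{y})+\delta$.

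Each rounding step compares rational numbers and applies a rational projection matrix determined by the input, so bit lengths remain polynomial. Refitting solves one rational linear system. By Lemma~\ref{lem:round},
\[
\|\mbf{r}_p\|^2\le\frac{\OPT(\mbf{y})+\delta}{1-\theta}.
\]
If $\OPT(\mbf{y})>0$, then $\OPT(\mbf{y})\ge1/H$, so $\delta\le2^{-q}\OPT(\mbf{y})$ and the claim follows. If $\OPT(\mbf{y})=0$, then $\|\mbf{r}_p\|^2\le1/(2H)$. The best fit on the selected atoms with coefficients in $\Gamma$ then has squared residual below $1/H$, and is therefore exact. As these atoms are independent, the refitting step returns this fit, which is the unique decomposition. \hfill$\square$

\subsection{Proof of Theorem \ref{th:opt}}

\textit{Part (a).} Let $\lambda=\lambda_{\max}(\mbf{R}_0)\ge1$, and let $\mbf{w}\ne\mbf{0}$ be a non-negative eigenvector for $\lambda$. The matrix $\mbf{I}-\mbf{R}_0/\lambda$ is positive semidefinite with unit diagonal, and it annihilates $\mbf{w}$. It is thus the Gram matrix of unit vectors $\mbf{g}_1,\dots,\mbf{g}_p$ with $\sum_jw_j\mbf{g}_j=\mbf{0}$. Take orthonormal vectors $\mbf{f}_1,\dots,\mbf{f}_p$ orthogonal to all of them. Let $\mbf{D}_j$ consist of $\mbf{f}_j\pm w_j\mbf{g}_j$, which is a single atom if $w_j=0$. Since $\mathcal{S}_j\subseteq\mathrm{span}(\mbf{f}_j,\mbf{g}_j)$, we have $\rho_{jk}\le|\ip{\mbf{g}_j}{\mbf{g}_k}|\le(\mbf{R}_0)_{jk}$ for $j\neq k$. Yet
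\[
\sum_j(\mbf{f}_j+w_j\mbf{g}_j)=\sum_j(\mbf{f}_j-w_j\mbf{g}_j),
\]
which gives two decompositions.

If all off-diagonal entries of $\mbf{R}_0$ equal $1/(p-1)$, we may take $w_j=t\in(0,1]$ for all $j$. Then $\mia=(1-t^2)/(1+t^2)$ and $(p-1)\mie=t^2/(1+t^2)$, so that $\mia+2(p-1)\mie=1$.

\textit{Part (b).} We reduce from the NP-complete Subset Sum problem \cite{karp}: given positive integers $x_1,\dots,x_N$ and $T$, decide whether $\sum_il_ix_i=T$ for some $l_i\in\{0,1\}$. Let $\mbf{g}$, $\mbf{f}_i$ and $\mbf{h}_{i,l}$, for $i\in[N]$ and $l\in\{0,1\}$, be distinct canonical vectors. Choose a rational $\tau>0$ of polynomial bit length with $\tau^2\sum_ix_i^2\le\epsilon$. We use $p=2N$ subdictionaries, with atoms indexed by $l\in\{0,1\}$:
\[
\mbf{d}_{i,l}=\mbf{f}_i+\mbf{h}_{i,l}+\tau lx_i\mbf{g},\qquad\mbf{d}_{N+i,l}=-\mbf{h}_{i,l},\qquad\mbf{y}=\sum_i\mbf{f}_i+\tau T\mbf{g}.
\]
In a decomposition of $\mbf{y}$, the coordinate $\mbf{f}_i$ forces the coefficient in $\mbf{D}_i$ to be one. The coordinate $\mbf{g}$ then gives $\sum_il_ix_i=T$. Conversely, a solution $(l_i)$ gives the decomposition $\mbf{y}=\sum_i(\mbf{d}_{i,l_i}+\mbf{d}_{N+i,l_i})$.

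It remains to bound $\theta$. The secant $z_0\mbf{d}_{i,0}+z_1\mbf{d}_{i,1}$ has norm at least $|z_1|$, and its coordinate along $\mbf{g}$ is $\tau x_iz_1$. Hence $\rho_{ik}\le\tau^2x_ix_k$ for distinct $i,k\in[N]$. Also $\rho_{i,N+i}=\rho_{N+i,i}\le1$, and all other entries vanish. So $\mbf{R}$ is bounded entrywise by the adjacency matrix of a perfect matching plus a rank one matrix of norm $\tau^2\sum_ix_i^2$. It follows that $\theta\le1+\epsilon$.

\textit{Part (c).} Choose a rational $t>0$ such that $\sigma=1+t^2$ satisfies $1/\sigma\le\theta_0$ and $\sigma/(\sigma-1)>C$. Then fix $\delta\in(0,1/2)$ and an integer $M\ge1$ such that
\begin{equation}\label{eq:gap}
(1-\delta)\frac{\sigma M^2}{M^2+\sigma}>C(\sigma-1+\delta).
\end{equation}
Consider a unique game with vertex set $[p]$, edge multiset $\mathcal{E}$ and no isolated vertex. Give each edge $e=(j,k)$ its own canonical vectors $\mbf{f}_{e,j}$, $\mbf{f}_{e,k}$ and $\mbf{g}_{e,j,l}$, $\mbf{g}_{e,k,l}$, $\mbf{h}_{e,l}$, for $l\in[L]$. The atoms and the signal are sums of contributions from the edges. The edge $e=(j,k)$ contributes
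\begin{align*}
M\mbf{f}_{e,j}+t\,\mbf{g}_{e,j,l}+\mbf{h}_{e,\pi_e(l)}&\quad\text{to }\mbf{d}_{j,l},\\
M\mbf{f}_{e,k}+t\,\mbf{g}_{e,k,l}-\mbf{h}_{e,l}&\quad\text{to }\mbf{d}_{k,l},\\
M(\mbf{f}_{e,j}+\mbf{f}_{e,k})&\quad\text{to }\mbf{y}.
\end{align*}

Let $A_{jk}$ be the number of edges between $j$ and $k$, and let $\Delta_j$ be the degree of $j$. For $\mbf{v}=\sum_lz_l\mbf{d}_{j,l}$ and $\mbf{w}=\sum_lz'_l\mbf{d}_{k,l}$ with $j\ne k$, we have
\[
\|\mbf{v}\|^2\ge\sigma\Delta_j\|\mbf{z}\|^2,\qquad\|\mbf{w}\|^2\ge\sigma\Delta_k\|\mbf{z}'\|^2,\qquad|\ip{\mbf{v}}{\mbf{w}}|\le A_{jk}\|\mbf{z}\|\|\mbf{z}'\| .
\]
Thus $\rho_{jk}\le A_{jk}/(\sigma\sqrt{\Delta_j\Delta_k})$. The normalized adjacency matrix has largest eigenvalue one, so $\theta\le1/\sigma\le\theta_0$.

For the tuple $\mbf{u}_j=\gamma_j\mbf{d}_{j,l_j}$, the squared error on the coordinates of $e=(j,k)$ equals
\[
\psi(\gamma_j)+\psi(\gamma_k)-2\gamma_j\gamma_k\,\mathbf{1}\{l_k=\pi_e(l_j)\},\qquad\psi(\gamma)\triangleq M^2(1-\gamma)^2+\sigma\gamma^2 .
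\]
If the game has value at least $1-\delta$, an optimal labeling with all $\gamma_j=1$ gives
\[
\OPT(\mbf{y})\le2|\mathcal{E}|(\sigma-1+\delta).
\]
Suppose instead that the value is at most $\delta$. Every edge contributes a non-negative amount, and an unsatisfied edge contributes at least $2\min_\gamma\psi(\gamma)=2\sigma M^2/(M^2+\sigma)$. Hence
\[
\OPT(\mbf{y})\ge2|\mathcal{E}|(1-\delta)\frac{\sigma M^2}{M^2+\sigma}.
\]
By \eqref{eq:gap}, the error of a $C$-approximate solution distinguishes the two cases. \hfill$\square$

\subsection{Proof of Theorem \ref{th:omp}}

\textit{Part (a).} We follow the induction of \cite{fawzi}, with a sharper bound for the wrong atoms. Normalize the atoms, write $\mbf{d}_j$ for the correct atom of $\mbf{D}_j$, and put $\nu=\min\{\kappa\rho,\kappa^2\mie\}$. Suppose that fewer than $p$ atoms have been selected, all of them correct. The residual is $\mbf{r}=\sum_j\alpha_j\mbf{d}_j$, where $\alpha_j\ne0$ for the unused subdictionaries. Taking an index with $|\alpha_j|=\|\boldsymbol\alpha\|_\infty$ and using \eqref{eq:omp}, we get
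\[
m\triangleq\max_j|\ip{\mbf{r}}{\mbf{d}_j}|\ge\big(1-(p-1)\mie\big)\|\boldsymbol\alpha\|_\infty>(p-1)\nu\|\boldsymbol\alpha\|_\infty .
\]
In particular $m>0$. The selected atoms are orthogonal to $\mbf{r}$, so the maximum is attained in an unused subdictionary.

Let $\mbf{d}'$ be a wrong atom of $\mbf{D}_k$, and set $c=\ip{\mbf{d}'}{\mbf{d}_k}$ and $\mbf{w}=\mbf{d}'-c\,\mbf{d}_k$. Then $\mbf{w}\in\mathcal{S}_k$ is orthogonal to $\mbf{d}_k$ and has norm $\sqrt{1-c^2}$. Since $|c|\le\mia<1$, we have for $j\ne k$
\[
|\ip{\mbf{w}}{\mbf{d}_j}|\le\min\big\{\rho\sqrt{1-c^2},\ (1+|c|)\mie\big\}\le(1-|c|)\nu .
\]
It follows that
\[
|\ip{\mbf{r}}{\mbf{d}'}|\le|c|\,m+|\ip{\mbf{r}}{\mbf{w}}|\le|c|\,m+(1-|c|)(p-1)\nu\|\boldsymbol\alpha\|_\infty<m .
\]
The next selected atom is therefore correct. As $(p-1)\mie<1$, the $p$ correct atoms are linearly independent, and the final projection yields their coefficients.

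\textit{Part (b).} Since $(p-1)\rho<1$, there are $p$ linearly independent unit vectors with all pairwise inner products equal to $-\rho$. Call them $-\mbf{w},\mbf{d}_2,\dots,\mbf{d}_p$, and let $\mbf{d}_1$ be a unit vector orthogonal to them. Put $\mbf{d}'=\mia\mbf{d}_1+\sqrt{1-\mia^2}\,\mbf{w}$. Take $\mbf{D}_1=[\mbf{d}_1\ \mbf{d}']$, and $\mbf{D}_j=[\mbf{d}_j]$ for $j\ge2$. This dictionary has the prescribed $\mia$, and $\rho_{jk}=\rho$ for all $j\ne k$.

Let $m=1-(p-2)\rho>0$ and $\mbf{y}=m\,\mbf{d}_1+\sum_{j\ge2}\mbf{d}_j$. Every correct atom has correlation $m$ with $\mbf{y}$, whereas
\[
\ip{\mbf{y}}{\mbf{d}'}=\mia m+(1-\mia)(p-1)\kappa\rho>m .
\]
BC-OMP thus selects the wrong atom $\mbf{d}'$ in its first step. \hfill$\square$

\end{document}
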